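\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{An asymptotic analysis of geometric separation with arbitrary frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

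\begin{abstract}
We study the separation of pointlike from curvelike singularities by $\ell^1$-minimization with a wavelet frame and a frame of $\alpha$-shearlets, or more generally of $\alpha$-molecules, where $1\le\alpha<2$. The known guarantees require both frames to be tight or to have well-localized duals. We show that no assumption on the duals of the second frame is needed. The wavelet frame enters through one number, the Sobolev regularity $\sigma>0$ of its canonical dual. If the frame elements are sufficiently regular, then all smooth curves are separated from points when $\sigma>\alpha/4$, and all curves of nonvanishing curvature are separated when $\sigma>(\alpha-1)/2$. Both thresholds are sharp. In particular, for parabolic scaling every pair of such frames separates points from curved singularities, and this is false for every other $\alpha$. The results cover compactly supported shearlet frames of high order with arbitrary frame bounds. They also hold when a single minimization is applied to all scales at once.
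\end{abstract}

\maketitle

\section{Introduction}

Geometric separation asks for the decomposition of one image into layers of different morphology, such as stars and filaments, or the spines and dendrites of a neuron. Morphological component analysis \cite{SED} assigns a frame to each layer and minimizes the $\ell^1$-norm of the coefficients. Donoho and Kutyniok \cite{DK} proved that this principle separates point singularities from curvilinear ones at fine scales, using bandlimited Parseval frames of wavelets and curvelets. Guo and Labate \cite{GL} gave a simpler proof and an extension to three dimensions.

The frames preferred in computations are often not Parseval frames. The main examples are the compactly supported shearlets of \cite{KKL}, on which Kutyniok and Lim based their separation algorithm \cite{KL}. They expected the theorem of \cite{DK} to extend to a tight wavelet frame (undecimated in their scheme) paired with a compactly supported shearlet frame, and they deferred the analysis \cite[Section~3.6]{KL}. We are not aware of a later proof.

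Do and Goe{\ss}mann \cite{DG} took up the problem of general frames. Their criterion bounds the error through the cluster coherence between each frame and a pseudo-dual of the other. To verify it, they built a special pair of dual bandlimited $\alpha$-shearlet frames. They obtained separation of points from a line segment for all $\alpha\in[1,2)$, where $\alpha=1$ is parabolic scaling and $\alpha=2$ would be isotropic scaling. The multi-component theory in \cite{Do} also relies on well-localized duals.

Such duals are hard to find. The localization proved for canonical duals of shearlet frames deteriorates with the frame bounds \cite{Gr,GV}, and the Banach frame theory of \cite{VP} requires a sufficiently fine sampling grid. For wavelets, examples of Tchamitchian and Lemari\'e show that a Riesz basis with excellent generators can have a very irregular dual; see \cite{BL}. It is therefore natural to ask whether $\ell^1$-separation depends on the duals at all.

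\subsection{Our contributions}
We answer this question. To a wavelet frame $\Psi$ we attach the Sobolev regularity $\sigma(\Psi)\in(0,1]$ of its canonical dual. It equals $1$ for tight frames.

First, we prove separation for \emph{every} frame $\Phi$ of $\alpha$-molecules of sufficiently high order, under the following conditions (Theorem~\ref{main}).
\begin{center}
\begin{tabular}{l|l}
curvelike component & condition\\ \hline
any smooth curve & $\sigma(\Psi)>\alpha/4$\\
any smooth curve of nonvanishing curvature & $\sigma(\Psi)>(\alpha-1)/2$\\
almost every translate of any smooth curve & $\sigma(\Psi)>(\alpha-1)/2$
\end{tabular}
\end{center}
The required order does not depend on the frame bounds of $\Phi$. The first line gives the result expected in \cite{KL} for tight wavelet frames sampled on a lattice and compactly supported shearlets of high order. For $\alpha=1$, the other two lines impose no condition at all.

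Second, we show that neither threshold can be lowered (Theorem~\ref{sharp}). Below them the error can grow exponentially with the scale. Thus parabolic scaling is the only one in the range $1\le\alpha<2$ for which the separation of curved singularities is independent of the frames. Moreover, for general frames a line segment is not a faithful model of a curve: there is a pair of frames that separates points from every circle and fails on a segment.

Third, the guarantee holds for one minimization over any finite set of scales. If instead one subband is treated and the unknowns are confined to it, then no condition on $\sigma(\Psi)$ is needed for any $\alpha$ (Theorem~\ref{band}).

The main difficulty is that a dual wavelet may itself contain an edge. We split each dual wavelet into pieces that are localized at their own scales, although they are hardly smoother than $L^2$. The coarse pieces are lattice translates of finitely many functions. Reduced modulo this lattice, a curved arc becomes a family of thin tubes with distinct directions, and C\'ordoba's $L^2$ argument for the Kakeya maximal function \cite{Co} shows that one function cannot concentrate on many of them.

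\section{Formulation of the problem}

\subsection{Notation and basic definitions}
We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and $\la x\ra=(1+|x|^2)^{1/2}$. Functions may be complex-valued. A family $\Phi=(\phi_\eta)$ is a \emph{frame} for $L^2=L^2(\R^2)$, with bounds $0<A\le B$, if
\[
A\|f\|_2^2\le\sum_\eta|\la f,\phi_\eta\ra|^2\le B\|f\|_2^2\qquad(f\in L^2).
\]
The analysis operator is $\Phi^*f=(\la f,\phi_\eta\ra)_\eta$, its adjoint is denoted by $\Phi$, and $S_\Phi=\Phi\Phi^*$ is the frame operator. The support of $\hat f$ is called the spectrum of $f$.

Throughout, $\alpha\in[1,2)$ is normalized as in \cite{DG}, and
\[
a=\alpha/2\in[\tfrac12,1).
\]
Constants in $\lesssim$ and $\asymp$ may depend on the frames, the components and the fixed exponents, but never on scales or positions.

\subsection{Outline}
Section~\ref{s3} contains two abstract estimates. Section~\ref{s4} introduces the components and the frames. The main results are stated in Section~\ref{s5}, where the positive ones are proved. Section~\ref{s6} constructs the counterexamples, and Section~\ref{s7} lists what remains open.

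\subsection{Recovery via $\ell^1$-minimization}
We observe $f=\cP+\cC$ and wish to recover both summands. Given two frames $\Psi$ and $\Phi$, we compute
\begin{equation}\label{sep}
(\cP^\star,\cC^\star)\in\argmin_{f_1+f_2=f,\ f_1,f_2\in L^2}\ \|\Psi^*f_1\|_1+\|\Phi^*f_2\|_1 .
\end{equation}
This is the program of \cite{DK} and Algorithm~1 of \cite{DG}. The error $h^\star=\cP^\star-\cP=\cC-\cC^\star$ minimizes
\[
J(h)=\|\Psi^*(\cP+h)\|_1+\|\Phi^*(\cC-h)\|_1 .
\]
The functional $J$ is convex, lower semicontinuous and coercive on $L^2$. Hence minimizers exist if $J(0)<\infty$, which will always be the case.

\section{Theoretical guarantee for component separation}\label{s3}

\subsection{Joint concentration analysis}
Put $\|h\|_*=\|\Psi^*h\|_1+\|\Phi^*h\|_1$. For index sets $\Lambda_1,\Lambda_2$, called \emph{clusters}, the \emph{sparse representation error} is
\[
\delta=\|\Psi^*\cP\|_{\ell^1(\Lambda_1^c)}+\|\Phi^*\cC\|_{\ell^1(\Lambda_2^c)}.
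\]
The following is the argument of \cite[Proposition~2.1]{DK} and \cite[Proposition~3.3]{DG}.

\begin{proposition}\label{abs}
If $J(0)<\infty$ and $\|h\|_*<\infty$, then
\begin{equation}\label{basic}
J(h)-J(0)\ge\|h\|_*-2\|\Psi^*h\|_{\ell^1(\Lambda_1)}-2\|\Phi^*h\|_{\ell^1(\Lambda_2)}-2\delta .
\end{equation}
In particular, if $J(h)\le J(0)$ and $\|\Psi^*h\|_{\ell^1(\Lambda_1)}+\|\Phi^*h\|_{\ell^1(\Lambda_2)}\le\frac14\|h\|_*$, then $\|h\|_2\lesssim\|h\|_*\le4\delta$.
\end{proposition}

\begin{proof}
Use $|x+y|-|x|\ge-|y|$ on the clusters and $|x+y|-|x|\ge|y|-2|x|$ outside them. The lower frame bound gives $\|h\|_2\lesssim\|\Psi^*h\|_2\le\|h\|_*$.
\end{proof}

\subsection{Coherence without a dual frame}
The next lemma is a form of the Neumann series argument used in \cite{DMS,Gr}. Its exponent may be very small, but that suffices for the cluster of a point.

\begin{lemma}\label{neumann}
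Let $\Phi$ be a frame whose Gramian $\Phi^*\Phi$ is bounded on $\ell^\infty$. There is $c>0$ such that
\[
|\la h,\psi\ra|\lesssim\|\Phi^*\psi\|_\infty^{c}\,\|\Phi^*h\|_1\qquad\text{for all $h,\psi\in L^2$ with $\|\psi\|_2\le1$.}
\]
\end{lemma}

\begin{proof}
We have $|\la h,\psi\ra|\le\|\Phi^*h\|_1\|\Phi^*S_\Phi^{-1}\psi\|_\infty$ and
\[
\Phi^*S_\Phi^{-1}\psi=\frac1B\sum_{n\ge0}\Phi^*\Big(I-\frac{S_\Phi}B\Big)^n\psi=\frac1B\sum_{n\ge0}\Big(I-\frac{\Phi^*\Phi}B\Big)^n\Phi^*\psi .
\]
The $\ell^\infty$-norm of the $n$-th term is at most $B^{1/2}(1-A/B)^n$, and also at most $C^n\|\Phi^*\psi\|_\infty$. Take the geometric mean of these bounds with weights $1-c$ and $c$. It is summable if $c$ is small.
\end{proof}

\section{Component separation}\label{s4}

\subsection{Mathematical model of components}\label{model}
As in \cite{DG}, the pointlike component is a finite sum
\[
\cP(x)=\sum_l c_l|x-x_l|^{-q_l},\qquad c_l>0,\quad 0<q_l<2,\qquad q:=\max_lq_l .
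\]
The curvelike component $\cC$ is a finite sum of \emph{arcs}. An arc is a measure
\[
f\mapsto\int_I f(\gamma(t))\,w(t)\,dt,
\]
where $I$ is a compact interval, $\gamma$ is a rigid motion of a graph $(t,g(t))$ with $g\in C^\infty(I)$, and $w$ is smooth and supported in the interior of $I$. We call $\cC$ \emph{curved} if $g''$ has no zeros on $I$ for each of its arcs. By a partition of unity, every smooth density on a smooth closed regular curve is of this form. The curves may cross each other and pass through the points $x_l$.

Fix $W\in C_c^\infty(\R^2\setminus\{0\})$ that equals one near the two points $(0,\pm\xi_0)$ for some $\xi_0>0$. Define filters by $\hat F_j(\xi)=W(2^{-j}\xi)$, $j\ge0$, and put $\cP_j=F_j*\cP$ and $\cC_j=F_j*\cC$. The scales of \cite{DG} correspond to even $j$. One has $\|\cP_j\|_2\asymp2^{(q-1)j}$ and $\|\cC_j\|_2\lesssim2^{j/2}$ for large $j$. The last bound is attained by an embedded curve with nonzero density.

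\subsection{Wavelet frames}

\begin{definition}
Let $2\le M_0\le\infty$. A \emph{wavelet frame} of order $M_0$ is a frame $\Psi$ of the form
\[
\psi_\lambda(x)=2^i\psi^{i,\nu}(2^ix-c_0k),\qquad\lambda=(i,\nu,k)\in\N_0\times\{1,\dots,\nu_0\}\times\Z^2,
\]
with $c_0>0$, whose generators have the following properties. For all $L$ and all multi-indices $|\rho|\le M_0$, we have $|\partial^\rho\psi^{i,\nu}(x)|\lesssim\la x\ra^{-L}$ uniformly in $i$. For $i\ge1$, the function $\psi^{i,\nu}$ is orthogonal to all polynomials of degree less than $M_0$.

We call $i$ the level and $x_\lambda=c_02^{-i}k$ the center of $\psi_\lambda$. With $S=S_\Psi$, we set
\[
\sigma(\Psi)=\sup\{\sigma\in[0,1]:\ S^{-1}\text{ is bounded on }H^\sigma(\R^2)\}.
\]
\end{definition}

Scaling functions are among the generators of level $0$. Generators may depend on the level and may vanish, so the radial wavelets of \cite{DG} are included. By interpolation, $S^{-1}$ is bounded on $H^\sigma$ whenever $0\le\sigma<\sigma(\Psi)$.

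Let $\Psi_i$ be the subfamily of level $i$, and let $T_i=\Psi_i\Psi_i^*$. The decay of the generators and their derivatives gives
\begin{equation}\label{level}
\|\Psi_i z\|_{H^n}\lesssim2^{in}\|z\|_2\qquad(z\in\ell^2,\ n=0,1,2).
\end{equation}
For $n=0$ only the pointwise decay is used.

\begin{lemma}\label{pos}
Every wavelet frame has $\sigma(\Psi)>0$. Tight frames have $\sigma(\Psi)=1$.
\end{lemma}

\begin{proof}
Let $f$ have spectrum in $\{2^n\le\la\xi\ra<2^{n+1}\}$. We claim that
\[
\|\Psi_i^*f\|_2\lesssim4^{-|n-i|}\|f\|_2 .
\]
For $n\ge i$ this is dual to \eqref{level}. For $n<i$ the coefficients are samples of a bandlimited function, and the claim follows from the Plancherel--P\'olya inequality and $|\hat\psi^{i,\nu}(\xi)|\lesssim|\xi|^2$.

Consequently, the block of $S$ between the dyadic shells $n$ and $n'$ has norm $\lesssim(1+|n-n'|)4^{-|n-n'|}$. By Schur's test, $S$ is bounded on $H^1$. Since $I-S/B$ has norm less than one on $L^2$, interpolation shows that it has norm less than one on $H^\sigma$ for small $\sigma>0$. For a tight frame, $S$ is a multiple of the identity.
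\end{proof}

We shall replace the levels below $m$ by a low-pass projection. Let $\beta$ be a Meyer scaling function \cite{Me}. It is a real Schwartz function on $\R$ with orthonormal integer translates, such that $\hat\beta=1$ on $[-\frac13,\frac13]$ and $\supp\hat\beta\subset[-\frac23,\frac23]$. Let $\Pi_n$ be the orthogonal projection onto the span of
\[
\beta_{n,k}(x)=c_0^{-1}2^n\,\beta(c_0^{-1}2^nx_1-k_1)\,\beta(c_0^{-1}2^nx_2-k_2),\qquad k\in\Z^2 .
\]
Then $\Pi_nf$ has spectrum in $|\xi|\lesssim2^n$, and $f-\Pi_nf$ has spectrum in $|\xi|\gtrsim2^n$. We measure localization and smoothness at level $m$ by
\[
|f|_{m,y,L}=\|\la2^m(\cdot-y)\ra^Lf\|_2,\qquad\|f\|_{H^\sigma_m}=\|\la2^{-m}\,\cdot\,\ra^\sigma\hat f\|_2 .
\]

\begin{lemma}\label{trunc}
There is $D\in\N$ such that the operators $S_m=\Pi_{m+D}+\sum_{i\ge m}T_i$ have the following properties, uniformly in $m\ge0$ and $y\in\R^2$.
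\begin{enumerate}[label=(\roman*)]
\item $S_m$ is bounded and boundedly invertible on $L^2$, and it commutes with the translations in $c_02^{-m}\Z^2$.
\item $|S_m^{-1}f|_{m,y,L}\lesssim|f|_{m,y,L}$ for every $L\in\N$.
\item If $0\le\sigma<\sigma(\Psi)$, then
\[
\|S_m^{-1}f\|_{H_m^\sigma}\lesssim\|f\|_{H_m^\sigma},\qquad\|(S_m^{-1}-S_{m+1}^{-1})f\|_{H_m^\sigma}\lesssim\|f\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{level} and duality, $\|\Psi_i^*(I-\Pi_{m+D})f\|_2\lesssim4^{i-m-D}\|f\|_2$. Hence
\[
A\|f\|_2^2\le\sum_{i\ge m}\|\Psi_i^*f\|_2^2+2B\|\Pi_{m+D}f\|_2^2+C16^{-D}\|f\|_2^2 .
\]
For large $D$ this gives $\la S_mf,f\ra\gtrsim\|f\|_2^2$. The remaining claims are clear.

(ii) We use commutators, in the spirit of \cite{Ja}. For $t\in\R^2$, let $E_t$ be multiplication by $\exp(\mathrm i2^m t\cdot(x-y))$. The operator $E_tT_iE_{-t}$ is the frame operator of the functions $\exp(\mathrm i2^mt\cdot(x-x_\lambda))\psi_\lambda$ of level $i$. Each derivative in $t$ multiplies one of these functions by a coordinate of $2^m(x-x_\lambda)$. Thus
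\[
\|\partial_t^\rho(E_tT_iE_{-t})\|\lesssim2^{(m-i)|\rho|},
\]
which is summable over $i\ge m$ if $\rho\ne0$. The term $\Pi_{m+D}$ is treated in the same way. So $t\mapsto E_tS_mE_{-t}$ is smooth in operator norm, with derivatives bounded uniformly in $m$ and $y$. By (i), the same holds for its inverse. Now differentiate $E_tS_m^{-1}f=(E_tS_m^{-1}E_{-t})E_tf$ up to $L$ times at $t=0$.

(iii) We have $\|f\|_{H^\sigma_m}\asymp\|f\|_2+2^{-m\sigma}\|f\|_{H^\sigma}$, so $S^{-1}$ is uniformly bounded on $H^\sigma_m$. The operator $S-S_m=\sum_{i<m}T_i-\Pi_{m+D}$ has norm at most $B+1$ on $L^2$. By \eqref{level}, it has norm $\lesssim2^m$ from $L^2$ to $H^1$. Hence it is uniformly bounded from $L^2$ to $H^1_m$. Therefore
\[
S_m^{-1}-S^{-1}=S^{-1}(S-S_m)S_m^{-1}
\]
is uniformly bounded from $L^2$ to $H^\sigma_m$. Both claims follow.
\end{proof}

\subsection{Frames of $\alpha$-molecules}
A \emph{parameter} $p=(s,e,y)$ consists of a scale $s\ge1$, a unit vector $e$ and a position $y$. Put $A_px=(s\,x\cdot e,\ s^a\,x\cdot e^\perp)$.

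\begin{definition}
A \emph{molecule} of order $M$ at $p$, with constant $C$, is a function $s^{(1+a)/2}\mu(A_p(x-y))$ such that
\[
|\partial^\rho\hat\mu(\zeta)|\le C\min\{1,\la A_p^T\zeta\ra/s\}^M\la\zeta\ra^{-M}\qquad(|\rho|\le M).
\]
A \emph{family of $\alpha$-molecules} of order $M$ consists of molecules $\phi_\eta$ at parameters $p_\eta=(s_\eta,e_\eta,y_\eta)$, with a common constant, such that
\begin{equation}\label{separated}
\sup_{p=(s,e,y)}\#\{\eta:\ s\le s_\eta\le2s,\ |e_\eta-e|\le s^{a-1},\ |A_p(y_\eta-y)|\le1\}<\infty .
\end{equation}
\emph{Infinite order} means order $M$ for every $M$.
\end{definition}

These are the molecules of \cite{GKKS}, whose parameter is our $a$, together with a bound on the density of their parameters. The $\alpha$-curvelets form a frame of infinite order \cite[Proposition~3.3]{GKKS}.

Cone-adapted $\alpha$-shearlets are also included. In the horizontal cone they are
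\[
s^{(1+a)/2}\phi\big((sx_1+ls^ax_2,\ s^ax_2)-k\big),\qquad l\in\Z,\quad|l|\lesssim s^{1-a},
\]
where $s$ runs through a geometric sequence and $k$ through a lattice. Take $e$ parallel to $(1,ls^{a-1})$. The matrix above is then $A_p$ multiplied from the left by a triangular matrix from a compact set of invertible matrices. Condition \eqref{separated} follows, and the shearlets have order $M$ if
\[
|\partial^\rho\hat\phi(\zeta)|\lesssim\min\{1,|\zeta_1|\}^M\la\zeta\ra^{-M}\qquad(|\rho|\le M).
\]
This holds whenever $\phi\in C_c^M$ has $2M$ vanishing moments in $x_1$. The vertical cone is symmetric, and a low-pass generator in $C^M_c$ gives molecules of scale $1$.

We need a crude version of the almost orthogonality in \cite[Theorem~4.2]{GKKS}. For $t\ge1$ put
\[
B_p(t)=\{x:|A_p(x-y)|\le t\},\qquad\Omega_p(t)=\{\xi:\la\xi\ra\ge s/t,\ |A_p^{-T}\xi|\le t\}.
\]
We call $p$ and $p'$ \emph{$t$-adjacent} if $B_p(t)$ meets $B_{p'}(t)$ and $\Omega_p(t)$ meets $\Omega_{p'}(t)$.

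\begin{lemma}\label{adj}
Let $M\ge15$, let $u$ be a molecule of order $M$ at $p$ with constant $1$, and let $(\phi_\eta)$ be a family of $\alpha$-molecules of order $M$.
\begin{enumerate}[label=(\roman*)]
\item $\|u\|_\infty\lesssim s^{(1+a)/2}$ and $\|u\|_{L^2(B_p(t)^c)}+\|\hat u\|_{L^2(\Omega_p(t)^c)}\lesssim t^{1-M}$.
\item If $p$ and $p'$ are $t$-adjacent, then $s'\le2t^2s$ and $B_{p'}(t)\subset B_p(Ct^5)$. Moreover, $u$ is a molecule at $p'$ with constant $\lesssim t^{C(M)}$.
\item At most $Ct^{13}$ of the $p_\eta$ are $t$-adjacent to $p$.
\item We have $\sum_\eta|\la u,\phi_\eta\ra|\lesssim1$. The part of this sum over the $p_\eta$ that are not $t$-adjacent to $p$ is $\lesssim t^{14-M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from the definition and the resulting bound $|\mu(x)|\lesssim\la x\ra^{-M}$.

(ii) Let $\xi\in\Omega_p(t)\cap\Omega_{p'}(t)$. Then $s'/t\le\la\xi\ra\le2ts$. If $\theta$ is the angle between $e$ and $e'$, then
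\[
|\xi||\sin\theta|\le|\xi\cdot e^\perp|+|\xi\cdot e'^\perp|\le t(s^a+s'^a).
\]
Since $\la\xi\ra\ge\max(s,s')/t$, we obtain
\begin{equation}\label{angle}
|\sin\theta|\lesssim t^2\max(s,s')^{a-1}.
\end{equation}
Up to signs, the entries of $A_pA_{p'}^{-1}$ are $\frac s{s'}\cos\theta$, $\frac s{s'^a}\sin\theta$, $\frac{s^a}{s'}\sin\theta$ and $(\frac s{s'})^a\cos\theta$. All of them are $O(t^4)$, and by symmetry so are the entries of the inverse matrix. As $B_p(t)$ meets $B_{p'}(t)$, the inclusion follows. The last claim follows from an affine change of variables in $\mu$, since its matrix, inverse matrix and translation part are $O(t^5)$.

(iii) There are $O(\log2t)$ dyadic ranges for $s_\eta$. In each of them, \eqref{angle} confines $e_\eta$ to $O(t^2)$ arcs of the length used in \eqref{separated}. For each arc, $|A_{p_\eta}(y_\eta-y)|\lesssim t^5$ confines $y_\eta$ to $O(t^{10})$ of the ellipses used in \eqref{separated}.

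(iv) If $p_\eta$ is not $t$-adjacent to $p$, then $|\la u,\phi_\eta\ra|\lesssim t^{1-M}$ by (i) and Plancherel's theorem. Every $p_\eta$ is $t$-adjacent to $p$ for large $t$. Sum over dyadic values of $t$, using (iii).
\end{proof}

In particular, the Gramian of a frame of $\alpha$-molecules of order $15$ is bounded on $\ell^\infty$.

\section{Multi-scale component separation}\label{s5}

For a finite set $\cJ\subset\N_0$ of scales, write $\cP_\cJ=\sum_{j\in\cJ}\cP_j$ and $\cC_\cJ=\sum_{j\in\cJ}\cC_j$. Our main result is the following.

\begin{theorem}\label{main}
Let $\alpha\in[1,2)$, let $\Psi$ be a wavelet frame, and let $\cP,\cC$ be as in Subsection~\ref{model}. Assume one of the following conditions.
\begin{enumerate}[label=(\Alph*)]
\item $\sigma(\Psi)>\alpha/4$.
\item $\sigma(\Psi)>(\alpha-1)/2$, and $\cC$ is curved.
\item $\sigma(\Psi)>(\alpha-1)/2$, and $\cC=\cC^0(\cdot-z)$. Here $\cC^0$ is any curvelike component, and $z$ lies outside a null set that depends only on $\alpha$, $\Psi$ and $\cC^0$.
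\end{enumerate}
Then for every $N\ge1$ there is $M=M(N,\alpha,\sigma(\Psi))$ with the following property. For every frame $\Phi$ of $\alpha$-molecules of order $M$ there are $c,C>0$ such that, for every finite $\cJ$, every solution of \eqref{sep} with $f=\cP_\cJ+\cC_\cJ$ satisfies
\begin{equation}\label{rate}
\|\cP^\star-\cP_\cJ\|_2+\|\cC^\star-\cC_\cJ\|_2\le C\sum_{j\in\cJ}\big(2^{-Nj}+2^{(q-1-c)j}\big).
\end{equation}
If $\Psi$ has infinite order, the terms $2^{(q-1-c)j}$ can be omitted.
\end{theorem}

For $\cJ=\{j\}$, the error is $o(\|\cP_j\|_2)$, which implies asymptotic separation in the sense of \cite{DK}. If both frames have infinite order, it is $O(2^{-Nj})$ for all $N$, the rate of \cite[Theorem~5.1]{DG}. For such frames and $\cJ=\{0,\dots,n\}$, the error of the single minimization stays bounded in $L^2$ as the resolution $n$ grows. By Lemma~\ref{pos}, the inequality in (B) and (C) is automatic for $\alpha=1$, and (A) is automatic for tight wavelet frames.

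\begin{theorem}\label{band}
Let $\cJ=\{j\}$, and restrict \eqref{sep} to functions with spectrum in $\supp\hat F_j$. Then the conclusion of Theorem~\ref{main} holds without any of the conditions (A)--(C), and $M$ depends only on $N$ and $\alpha$.
\end{theorem}

For the unrestricted problem, the thresholds are sharp.

\begin{theorem}\label{sharp}
Let $\alpha\in[1,2)$, and let $\cC$ be an arc on the graph $(t,g(t))$ with a real density $w$ that equals one near $0$. Consider either of the two cases
\[
\text{flat: }\ g=0,\ \ 0<\sigma<\frac\alpha4;\qquad\qquad\text{curved: }\ g(t)=t^2,\ \ 0<\sigma<\frac{\alpha-1}2 .
\]
There are a wavelet Riesz basis $\Psi$ with $\sigma(\Psi)\ge\sigma$ and a frame $\Phi$ of $\alpha$-molecules, both of infinite order, as well as $c>0$ and a sequence $j_k\to\infty$, with the following property. For every $\cP$ and all large $k$, every solution of \eqref{sep} with $f=\cP_{j_k}+\cC_{j_k}$ satisfies
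\[
\|\cC^\star-\cC_{j_k}\|_2\gtrsim\begin{cases}2^{(1/2+c)j_k}&\text{in the flat case,}\\ 2^{cj_k}&\text{in the curved case.}\end{cases}
\]
\end{theorem}

In the flat case, the error is thus much larger than $\|\cC_{j_k}\|_2$. In the curved case it is unbounded, and it is much larger than $\|\cP_{j_k}\|_2$ if $q\le1$.

We now define the clusters. In this section $s=2^j$, and $j$ is large. Fix $\eps,\eps_1\in(0,\frac1{100})$ and put
\[
K=2^{\eps j},\qquad K_1=2^{\eps_1j},\qquad m_1=\lfloor(1-4\eps)j\rfloor .
\]
All estimates below add up over the arcs of $\cC$, so we may assume that there is only one, with trace $\Gamma=\gamma(I)$. Let $t_n=ns^{-a}$, where $n\in\Z$ runs through the $O(s^a)$ values for which $t_n$ is within $s^{-a}$ of $\supp w$. Let $e_n$ be a unit normal at $\gamma(t_n)$, and let $p_n=(s,e_n,\gamma(t_n))$. We set
\begin{align*}
\Lambda_{1,j}&=\{\lambda=(i,\nu,k):\ |i-j|\le\eps_1j,\ \ 2^{\min(i,j)}|x_\lambda-x_l|\le K_1\text{ for some }l\},\\
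\Lambda_{2,j}&=\{\eta:\ p_\eta\text{ is $K$-adjacent to some }p_n\}.
\end{align*}

\subsection{Estimate of cluster concentration}

\begin{proposition}\label{points}
Let $\Phi$ have order $15$. If $\eps_1$ is small enough, depending on the frames, then there is $c>0$ such that
\[
\|\Psi^*h\|_{\ell^1(\Lambda_{1,j})}\lesssim2^{-cj}\|\Phi^*h\|_1\qquad(h\in L^2).
\]
\end{proposition}

\begin{proof}
Let $\psi_\lambda$ have level $i$. Then
\[
|\hat\psi_\lambda(\xi)|\lesssim2^{-i}\la2^{-i}\xi\ra^{-2},\qquad|\hat\phi_\eta(\xi)|\lesssim s_\eta^{-(1+a)/2}\la\xi\cdot e_\eta/s_\eta\ra^{-2}\la\xi\cdot e_\eta^\perp/s_\eta^a\ra^{-2}.
\]
Integration gives
\[
|\la\psi_\lambda,\phi_\eta\ra|\lesssim2^{-i}s_\eta^{(a-1)/2}\min(2^i,s_\eta)\le2^{-(1-a)i/2}.
\]
By Lemma~\ref{neumann}, $|\la h,\psi_\lambda\ra|\lesssim2^{-c'i}\|\Phi^*h\|_1$ for some $c'>0$ that does not depend on $\eps_1$. It remains to note that $\#\Lambda_{1,j}\lesssim jK_1^4$, and that $i\ge j/2$ on $\Lambda_{1,j}$.
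\end{proof}

The cluster of a curve has at least $s^a$ elements, so this argument does not apply to it. The next proposition is the core of the paper.

\begin{proposition}\label{curves}
Let $0\le\sigma<\min\{\sigma(\Psi),\frac12\}$, and let $\Phi$ have order $M\ge14+2/\eps$. For all $0\le m\le m_1$ and $h\in L^2$,
\begin{equation}\label{key}
\|\Phi^*h\|_{\ell^1(\Lambda_{2,j})}\lesssim K^{40}2^{-\sigma(j-m)}\Big(2^{(aj-m)/2}\|\Psi^*h\|_1+Y\|\Pi_{m+D}h\|_2\Big)
\end{equation}
with $Y=2^{aj/2}$. For $m=\lfloor j/2\rfloor$ one can take $Y=2^{(aj-m)/2}$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\cC$ is curved;
\item $\cC$ is translated by $z$, where $z$ lies outside a null set that does not depend on $\Phi$, and $j$ is large depending on $z$.
\end{enumerate}
\end{proposition}

We first isolate the geometric part of the proof. Let $\Gamma_\Delta$ be the $\Delta$-neighborhood of $\Gamma$, where
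\[
\Delta=C_\Gamma K^{10}/s
\]
and $C_\Gamma$ is a large constant depending only on the arc. Every disc of radius $r$ meets $\Gamma_\Delta$ in a set of measure $\lesssim\Delta r$. For a given $m$, define the seminorms
\[
Z_z(v)=\bigg(\sum_{k\in c_02^{-m}\Z^2}\Big(\int_{\Gamma_\Delta+z}|v(x-k)|\,dx\Big)^2\bigg)^{1/2}.
\]

\begin{lemma}\label{kakeya}
We have $Z_0(v)^2\lesssim\Delta|v|_{m,0,2}^2$. If $m=\lfloor j/2\rfloor$, then
\[
\int_{Q_0}Z_z(v)^2\,dz\lesssim\Delta^22^m|v|_{m,0,2}^2
\]
for every unit square $Q_0$. If moreover the arc is curved, then
\[
Z_0(v)^2\lesssim j\Delta^22^m|v|^2_{m,0,2}.
\]
\end{lemma}

\begin{proof}
Tile the plane by the squares $Q$ of the lattice $c_02^{-m}\Z^2$. Since $\sum_Q\|v\|_{L^2(Q)}\lesssim|v|_{m,0,2}$, it suffices to treat $v$ supported in one such square $Q$, with $\|v\|_2$ in place of $|v|_{m,0,2}$. The Cauchy--Schwarz inequality gives
\[
Z_z(v)^2\le\sum_k|(\Gamma_\Delta+z)\cap(Q+k)|\int_{\Gamma_\Delta+z}|v(x-k)|^2dx .
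\]
The right side is at most $|\Gamma_\Delta|\|v\|_2^2$, which proves the first claim. It is also at most
\[
C\Delta2^{-m}\sum_k\int_{\Gamma_\Delta}|v(x+z-k)|^2dx .
\]
This expression is periodic in $z$, and its mean is $C\Delta2^{-m}c_0^{-2}4^m|\Gamma_\Delta|\|v\|_2^2$. This proves the second claim.

For the third claim we follow \cite{Co}. Note that $4^{-m}\lesssim\Delta\le2^{-m}$. Cut $I$ into $O(2^m)$ consecutive intervals $I_n$ of equal length $\asymp2^{-m}$. The $\Delta$-neighborhood of $\gamma(I_n)$ meets $O(1)$ lattice squares. It lies in a strip of width $O(\Delta)$ parallel to the tangent at the midpoint of $I_n$. Translating each piece back to $Q$, we find
\[
Z_0(v)^2\lesssim\sum_n\sum_{l=1}^{O(1)}\Big(\int_{R_{n,l}}|v|\Big)^2,
\]
where $R_{n,l}$ is the intersection of $Q$ with a translate of that strip. Since $|g''|\gtrsim1$, the strips with indices $n$ and $n'$ make an angle $\gtrsim2^{-m}|n-n'|$. Hence
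\[
|R_{n,l}\cap R_{n',l'}|\lesssim\frac{\Delta^22^m}{1+|n-n'|},
\]
where for $n=n'$ we used $\Delta2^{-m}\lesssim\Delta^22^m$. By Schur's test, the Gramian of the indicator functions of the $R_{n,l}$ has norm $\lesssim j\Delta^22^m$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{curves}]
Choose numbers $|c_\eta|\le1$ such that the left side of \eqref{key} equals $\la h,G\ra$, where $G=\sum_{\eta\in\Lambda_{2,j}}c_\eta\phi_\eta$.

\emph{Step 1: the shape of $G$.} Let $H$ be the Fourier multiplier $1-\chi_0(2^{-m_1}\xi)$, where $\chi_0$ is smooth, real, supported in the unit disc and equal to one near $0$. Put
\[
G_0=\sum_{\eta\in\Lambda_{2,j}}c_\eta\phi_\eta\,1_{B_{p_\eta}(K)} .
\]
By Lemma~\ref{adj}, the cluster has $\lesssim s^aK^{13}$ elements, and their scales lie in $[s/(2K^2),2K^2s]$. Since $2^{m_1}\le s/K^4$, the disc $|\xi|\le2^{m_1}$ does not meet $\Omega_{p_\eta}(K)$. Lemma~\ref{adj}(i) therefore gives
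\[
\|G-HG_0\|_2\lesssim\|(I-H)G\|_2+\|G-G_0\|_2\lesssim s^aK^{14-M}\le s^{-1}.
\]
The contribution of $G-HG_0$ is thus $\lesssim s^{-1}\|\Psi^*h\|_1$. This is dominated by the first term of \eqref{key}.

If $p_\eta$ is $K$-adjacent to $p_n$, then $B_{p_\eta}(K)\subset B_{p_n}(CK^5)$. The latter ellipse has half-axes $CK^5s^{-a}$ along the tangent and $CK^5/s$ along the normal. Over this length the arc stays within $O(K^{10}s^{-2a})$ of its tangent. As $2a\ge1$, the ellipse lies in $\Gamma_\Delta$. Each point belongs to $O(K^5)$ of these ellipses. Each ellipse accounts for $O(K^{13})$ indices $\eta$, and $\|\phi_\eta\|_\infty\lesssim K^2s^{(1+a)/2}$ for all of them. Hence
\begin{equation}\label{G0}
|G_0|\lesssim K^{20}s^{(1+a)/2}\,1_{\Gamma_\Delta}.
\end{equation}

\emph{Step 2: atoms.} Fix $\sigma'\in(\sigma,\sigma(\Psi))$. We call $v$ an \emph{atom} of level $n\le m_1$ at $y$ if
\[
|v|_{n,y,L}\lesssim1\ \text{ for every }L,\qquad\text{and, in case }n<m_1,\quad\|v\|_{H_n^{\sigma'}}\lesssim1 .
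\]
For an atom we have $\|Hv\|_2\lesssim2^{\sigma'(n-m_1)}$. Also $|Hv|_{n,y,L}\lesssim1$, because $I-H$ is a convolution at the scale $2^{-m_1}\le2^{-n}$. H\"older's inequality, with $L$ so large that $(1-2/L)\sigma'\ge\sigma$, yields
\begin{equation}\label{Hv}
|Hv|_{n,y,2}\lesssim2^{\sigma(n-m_1)}\lesssim K^22^{-\sigma(j-n)} .
\end{equation}
Moreover, $\int_{\Gamma_\Delta}\la2^n(x-y)\ra^{-4}dx\lesssim\Delta2^{-n}$. By \eqref{G0}, \eqref{Hv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{atom}
|\la v,HG_0\ra|=|\la Hv,G_0\ra|\lesssim K^{27}2^{-\sigma(j-n)}2^{(aj-n)/2}.
\end{equation}

\emph{Step 3: the levels $i\ge m$.} We expand
\begin{equation}\label{expand}
h=S_m^{-1}S_mh=\sum_k\la h,\beta_{m+D,k}\ra S_m^{-1}\beta_{m+D,k}+\sum_{\lambda:\,i\ge m}\la h,\psi_\lambda\ra S_m^{-1}\psi_\lambda .
\end{equation}
Let $\psi_\lambda$ have level $i\ge m$, and put $n_1=\min(i,m_1)$. Then
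\[
S_m^{-1}\psi_\lambda=\sum_{n=m}^{n_1-1}(S_n^{-1}-S_{n+1}^{-1})\psi_\lambda+S_{n_1}^{-1}\psi_\lambda .
\]
We have $|\psi_\lambda|_{n,x_\lambda,L}\lesssim1$ for all $n\le i$, and $\|\psi_\lambda\|_{H_i^{\sigma'}}\lesssim1$. By Lemma~\ref{trunc}(ii) and (iii), the $n$-th summand is an atom of level $n$ at $x_\lambda$, and the last term is an atom of level $n_1$ at $x_\lambda$. Since $\sigma<\frac12$, the bound \eqref{atom} decreases geometrically in $n$. Hence
\[
|\la S_m^{-1}\psi_\lambda,HG_0\ra|\lesssim K^{27}2^{-\sigma(j-m)}2^{(aj-m)/2}.
\]
So the second sum in \eqref{expand} is accounted for by the first term of \eqref{key}.

\emph{Step 4: the low-pass part.} The functions $HS_m^{-1}\beta_{m+D,k}$ are the translates along $c_02^{-m}\Z^2$ of the $4^D$ functions
\[
v_l=HS_m^{-1}\beta_{m+D,l},\qquad l\in\{0,\dots,2^D-1\}^2 .
\]
By Lemma~\ref{trunc}, each $S_m^{-1}\beta_{m+D,l}$ is an atom of level $m$ at $0$. Thus \eqref{Hv} gives $|v_l|_{m,0,2}\lesssim K^22^{-\sigma(j-m)}$. By the Cauchy--Schwarz inequality and \eqref{G0}, the first sum in \eqref{expand} contributes at most
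\begin{equation}\label{low}
C\|\Pi_{m+D}h\|_2\,K^{20}s^{(1+a)/2}\sum_lZ_0(v_l).
\end{equation}
The first bound of Lemma~\ref{kakeya} now gives \eqref{key} with $Y=2^{aj/2}$.

Let $m=\lfloor j/2\rfloor$. In case (a), Lemma~\ref{kakeya} and $j\lesssim K$ give
\begin{equation}\label{good}
Z_0(v_l)^2\lesssim K\Delta^22^m|v_l|_{m,0,2}^2 .
\end{equation}
In case (b), we have to replace $Z_0$ by $Z_z$ in \eqref{low}. The functions $v_l$ depend on $j$, but not on $z$, $\Phi$ or $h$. By Lemma~\ref{kakeya} and Chebyshev's inequality, the set of $z$ in a unit square for which $Z_z(v_l)^2>K\Delta^22^m|v_l|_{m,0,2}^2$ has measure $\lesssim2^{-\eps j}$. By the Borel--Cantelli lemma, \eqref{good} holds with $Z_z$ for almost every $z$ and all large $j$.

In both cases, \eqref{low} is
\[
\lesssim K^{33}2^{-\sigma(j-m)}2^{(a-1)j/2+m/2}\|\Pi_{m+D}h\|_2 .
\]
Since $(a-1)j+m\le aj-m$, the proof is complete.
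\end{proof}

\subsection{Sparse representation error}

\begin{proposition}\label{sparse}
Let $\Psi$ have order $M_0<\infty$, and let $\Phi$ have order $M\ge15$. Then $\|\Psi^*\cP_j\|_1$ and $\|\Phi^*\cC_j\|_1$ are finite for every $j\ge0$. For large $j$,
\[
\|\Psi^*\cP_j\|_{\ell^1(\Lambda_{1,j}^c)}\lesssim s^{q-1}K_1^{1-M_0},\qquad\|\Phi^*\cC_j\|_{\ell^1(\Lambda_{2,j}^c)}\lesssim s^{(1+a)/2}K^{14-M}.
\]
\end{proposition}

\begin{proof}
The $l$-th summand of $\cP_j$ is $s^{q_l}u_l(s(x-x_l))$, where $\hat u_l$ is a multiple of $W(\xi)|\xi|^{q_l-2}$. So $u_l$ is a Schwartz function all of whose moments vanish. Let $\psi_\lambda$ have level $i$. Apply Taylor's formula to the coarser of the two functions, and use the vanishing moments of the finer one. For every $L$, this bounds their inner product by
\[
Cs^{q_l-1}2^{-(M_0+1)|i-j|}\la2^{\min(i,j)}(x_\lambda-x_l)\ra^{-L}.
\]
The sum over level $i$ is $\lesssim s^{q_l-1}2^{-(M_0-1)|i-j|}$. The centers with $2^{\min(i,j)}|x_\lambda-x_l|>K_1$ contribute only $O(K_1^{2-L})$ times this amount. The claims for $\cP_j$ follow.

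Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(\cdot-n)=1$. Write $\cC_j=\sum_n\cC_{j,n}$, where $\cC_{j,n}$ is defined with the density $w(t)\chi(s^at-n)$. Define $\mu$ by
\[
s^{-(1-a)/2}\cC_{j,n}(x)=s^{(1+a)/2}\mu\big(A_{p_n}(x-\gamma(t_n))\big).
\]
With $z(\tau)=A_{p_n}(\gamma(t_n+s^{-a}\tau)-\gamma(t_n))$, we find
\[
\hat\mu(\zeta)=W(\zeta_1e_n+s^{a-1}\zeta_2e_n^\perp)\int w(t_n+s^{-a}\tau)\chi(\tau)e^{-2\pi i\zeta\cdot z(\tau)}d\tau .
\]
We have $z(0)=0$ and $z_1'(0)=0$. As $2a\ge1$, all derivatives of $z$ are bounded uniformly in $j$ and $n$, and $|z_2'|\ge\frac12$ for large $j$. On the support of the first factor, $|\zeta_1|\lesssim1$ and $|A_{p_n}^T\zeta|\asymp s$. Integration by parts in $\tau$ shows that $\hat\mu$ and its derivatives decay rapidly in $\zeta_2$.

Thus $s^{-(1-a)/2}\cC_{j,n}$ is a molecule of infinite order at $p_n$, with uniform constants. There are $O(s^a)$ indices $n$, so Lemma~\ref{adj}(iv) gives the estimate. Finally, for any fixed $j$, the Schwartz function $\cC_j$ is itself a molecule of scale $1$. Hence $\|\Phi^*\cC_j\|_1<\infty$.
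\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
In case (A), take $m=0$ and $\frac a2<\sigma<\min\{\sigma(\Psi),\frac12\}$. In cases (B) and (C), take $m=\lfloor j/2\rfloor$ and $a-\frac12<\sigma<\min\{\sigma(\Psi),\frac12\}$. Since $\|\Pi_{m+D}h\|_2\lesssim\|\Psi^*h\|_1$, Proposition~\ref{curves} gives in all cases
\[
\|\Phi^*h\|_{\ell^1(\Lambda_{2,j})}\lesssim K^{40}2^{(aj-m)/2-\sigma(j-m)}\|\Psi^*h\|_1\lesssim K^{40}2^{-c_2j}\|\Psi^*h\|_1 .
\]
Here $c_2=\sigma-\frac a2>0$ in case (A), and $c_2=\frac12(\sigma-a+\frac12)>0$ otherwise. We choose $\eps=c_2/100$ and $M\ge14+(N+2)/\eps$. These numbers depend only on $N$, $\alpha$ and $\sigma(\Psi)$. Then we choose $\eps_1$ as in Proposition~\ref{points}. For some $c>0$, all large $j$ and all $h$, we obtain
\[
\|\Psi^*h\|_{\ell^1(\Lambda_{1,j})}+\|\Phi^*h\|_{\ell^1(\Lambda_{2,j})}\lesssim2^{-cj}\|h\|_* .
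\]

Let $\Lambda_1$ and $\Lambda_2$ be the unions of $\Lambda_{1,j}$ and $\Lambda_{2,j}$ over $j\in\cJ$ with $j\ge j_0$. If $j_0$ is large, independently of $\cJ$, then
\[
\|\Psi^*h\|_{\ell^1(\Lambda_1)}+\|\Phi^*h\|_{\ell^1(\Lambda_2)}\le\tfrac14\|h\|_* .
\]
By Proposition~\ref{sparse} with $M_0=2$, the sparse representation error of $(\cP_\cJ,\cC_\cJ)$ satisfies
\[
\delta\lesssim\sum_{j\in\cJ}\big(2^{-Nj}+2^{(q-1-\eps_1)j}\big).
\]
The finitely many scales $j<j_0$ only affect the constant. If $\Psi$ has infinite order, we may take $M_0$ as large as we like, and the second terms are then absorbed by the first. Proposition~\ref{abs} gives \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{band}]
The error $h$ now has spectrum in $\supp\hat F_j$, so $\Pi_{m_1+D}h=0$ for large $j$. Proposition~\ref{curves} with $m=m_1$ and $\sigma=0$ gives
\[
\|\Phi^*h\|_{\ell^1(\Lambda_{2,j})}\lesssim K^{42}2^{-(1-a)j/2}\|\Psi^*h\|_1 .
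\]
Take $\eps=(1-a)/200$ and conclude as before.
\end{proof}

\section{Sharpness of the thresholds}\label{s6}

We prove Theorem~\ref{sharp}. We construct functions $h$ with a large $L^2$-norm that both frames nearly annihilate, and whose finest scale imitates a piece of $\cC_j$. The annihilation uses operators of the form $I-U$, where $U$ moves each scale to a finer one. This device comes from Lemari\'e's example of a wavelet basis with an irregular dual.

\subsection{The test functions}
Put $t_0=0$ in the flat case and $t_0=\frac12$ in the curved case. In both cases the hypothesis reads $\sigma(1-t_0)<(a-t_0)/2$. Let $c=\sigma(1-a)/8$. Choose $\sigma_1>\sigma$, $0<\vartheta<\sigma_1$ and $t_0<t_1<\min\{a,t_0+c\}$ such that
\begin{equation}\label{choice}
\sigma_1(1-t_1)+\vartheta t_1<\frac{a-t_1}2 .
\end{equation}
Let $d$ be a large integer, to be fixed below. All levels $i$ in this section are multiples of $d$. Choose multiples $i_k<m_k<j_k<i_{k+1}$ of $d$ with
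\[
i_k/j_k\to0,\qquad m_k/j_k\to t_1 .
\]
We discard finitely many of these \emph{blocks} whenever $j_k$ has to be large. Within a block we write $(i_0,m,j)=(i_k,m_k,j_k)$, $s=2^j$ and $L=s^a2^{-m}\ge1$.

Fix the following functions on $\R$.
\begin{itemize}
\item A nonzero, even Schwartz function $u$ with $\hat u\ge0$ and $\supp\hat u\subset[-\frac18,\frac18]$. Then $u$ is real, and $u\gtrsim1$ on $[-1,1]$.
\item A real, even Schwartz function $\kappa$ with $\kappa(0)=1$, whose spectrum lies in a small neighborhood of $\pm\xi_0$.
\item A function $v\in C_c^\infty(-3,3)$ with $v=1$ on $[-2,2]$.
\end{itemize}
For $i_0\le i<j$, put $n=\min(i,m)$ and define
\[
\pi_i(\xi_1)=2^{-n/2}\hat u\big(2^{-n}(\xi_1-2^i)\big),\qquad\hat h_i(\xi)=\pi_i(\xi_1)\,\xi_1^{-1/2}v(\xi_2/\xi_1).
\]
At the top level put
\[
h_j(x)=2^{m/2}u(2^mx_1)\,s^{1/2}\kappa(sx_2).
\]
For $i\le m$, the $h_i$ are $L^2$-normalized dilates of one function and look like a point. For $m<i<j$, they are needles of length $2^{-m}$ that also oscillate along their length. The function $h_j$ is a needle without this oscillation.

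Each $h_i$ has spectrum in $|\xi|\asymp2^i$, with constants independent of $d$. For large $d$, distinct levels therefore have disjoint spectra. Define weights by
\[
\omega_j=1,\qquad\frac{\omega_{i+d}}{\omega_i}=\begin{cases}2^{-\sigma_1d},&m\le i<j,\\ 2^{-\vartheta d},&i_0\le i<m,\end{cases}
\]
and put $h=\sum_{i_0\le i\le j}\omega_ih_i$. By \eqref{choice}, for every fixed $C$ we have
\begin{equation}\label{cheap}
2^{Ci_0}\omega_{i_0}=o(L^{1/2})\qquad(k\to\infty).
\end{equation}

\subsection{The wavelet basis}
Take $b\in C_c^\infty(-\frac12,\frac12)$ with $0\le b\le1$ and $b=1$ on $[-\frac14,\frac14]$. Let $\chi$ be as in the proof of Proposition~\ref{sparse}. For $m\le i<j$ define
\[
\widehat{U_if}(\xi)=\tilde r_i(\xi)\sum_{n\in\Z^2}(r_i\hat f)(\xi+2^in),
\]
where $r_i(\xi)=\xi_1^{1/2}b(2^{-i}\xi_1-1)\chi(2^{-i}\xi_2)$ and
\[
\tilde r_i(\xi)=\begin{cases}b(2^{-i}\xi_1-2^d)\,\xi_1^{-1/2}v(\xi_2/\xi_1),&i+d<j,\\ b(2^{-i}\xi_1)\,s^{-1/2}\hat\kappa(\xi_2/s),&i+d=j.\end{cases}
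\]
We have $r_i\hat h_i=\pi_i(\xi_1)\chi(2^{-i}\xi_2)$. Its periodization is the $2^i$-periodization of $\pi_i$, and $\tilde r_i$ selects one period. Hence $U_ih_i=h_{i+d}$.

The operator $U_i$ commutes with the translations in $2^{-i}\Z^2$. It depends only on frequencies $|\xi|\asymp2^i$, and its range has frequencies $|\xi|\asymp2^{i+d}$. Moreover,
\[
\sum_n|r_i(\xi+2^in)|^2\lesssim2^i,\qquad\sum_n|\tilde r_i(\xi+2^in)|^2\lesssim2^d2^{-i-d},
\]
so $\|U_i\|\lesssim1$. All these constants are independent of $d$.

Let $U=2^{-\sigma_1d}\sum U_i$, where the sum runs over all blocks and $m\le i<j$. The summands have orthogonal domains and orthogonal ranges. Hence
\[
\|U\|_{H^\tau\to H^\tau}\lesssim2^{(|\tau|-\sigma_1)d}.
\]
We now fix $d$ so large that this norm is at most $\frac12$ for $|\tau|\le\sigma$, and that $2^{-\vartheta d}\le\frac12$. From here on, constants may depend on $d$.

Let $\Psi^0$ be the orthonormal tensor product Meyer basis, with scaling functions at level $0$. Define the Riesz basis
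\[
\Psi=(I-U^*)\Psi^0 .
\]
Its frame operator $(I-U^*)(I-U)$ is invertible on $H^\sigma$, so $\sigma(\Psi)\ge\sigma$.

We check that $\Psi$ is a wavelet frame of infinite order. A Meyer wavelet of level $l$ is annihilated by $U_i^*$ unless $|l-i-d|\le C_1$, for a fixed integer $C_1$. In that case $U_i^*$ commutes with the translations in $c_02^{-l}\Z^2$, where $c_0=2^{d+C_1}$. So level $l$ of $\Psi$ consists of the translates along this lattice of at most $4c_0^2$ functions. After rescaling by $2^l$, their Fourier transforms are uniformly smooth and supported in a fixed disc. For $l\ge1$ they are supported in a fixed annulus.

Finally, $\Psi^*=(\Psi^0)^*(I-U)$ and $(I-U)h=\sum_{i_0\le i\le m}\omega_ih_i$. For $i\le m$, the Meyer coefficients of $h_i$ have bounded $\ell^1$-norm. By \eqref{cheap},
\begin{equation}\label{psih}
\|\Psi^*h\|_1\lesssim\omega_{i_0}\lesssim L^{1/2}.
\end{equation}

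\subsection{The frame of molecules}
We identify a function $f$ with spectrum in $\xi_1>0$ with
\[
(\xi_1,\theta)\mapsto\xi_1^{1/2}\hat f(\xi_1,\xi_1\theta).
\]
This is an isometry onto $L^2(0,\infty)\otimes L^2(\R)$, and it maps $h_i$ to $\pi_i\otimes v$ for $i<j$. For $i_0\le i\le j-2d$ we define $V_i=N_i\otimes X_i$ on these functions, and $V_i=0$ on their orthogonal complement. The two factors are as follows.

For $i<m$, let $N_i=\|u\|_2^{-2}\la\cdot,\pi_i\ra\pi_{i+d}$. For $i\ge m$, let
\[
N_i=\sum_{n\in\Z}\la\cdot,b_{1,n}\ra\,b_{2^d,n},\qquad b_{y,n}(\xi_1)=2^{-i/2}b(2^{-i}\xi_1-y)\,e^{-2\pi\mathrm in2^{-i}\xi_1}.
\]
By Fourier series, the latter operator is a cutoff, followed by a shift by $2^{i+d}-2^i$ and another cutoff. In both cases $\|N_i\|\le1$ and $N_i\pi_i=\pi_{i+d}$.

Put $R=2^{(1-a)i}$, and take $\tilde v\in C_c^\infty(-4,4)$ with $0\le\tilde v\le1$ and $\tilde v=1$ on $[-3,3]$. Let
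\[
X_i=\sum_{|l|\le5R}\la\cdot,v_l\ra v_l,\qquad v_l(\theta)=\tilde v(\theta)R^{1/2}\beta(R\theta-l).
\]
Then $\|X_i\|\le1$. The Meyer projection at scale $1/R$ reproduces the frequencies below $R/3$, and $\hat v$ and $\beta$ decay rapidly. Therefore
\begin{equation}\label{approx}
\|X_iv-v\|_{C^{15}}\lesssim2^{-Ni}\qquad\text{for every }N.
\end{equation}

Let $V=\sum(\omega_{i+d}/\omega_i)V_i$, summed over all blocks and $i_0\le i\le j-2d$. By orthogonality, $\|V\|\le2^{-\vartheta d}\le\frac12$. Let $\Phi^0=(\phi_\eta^0)$ be any frame of $\alpha$-molecules of infinite order. Then
\[
\Phi^1=(I-V^*)\Phi^0
\]
is a frame. We claim that it is again a family of $\alpha$-molecules of infinite order.

By construction, $V$ is a sum of rank-one operators $\la\cdot,\phi'_{i,n,l}\ra\phi''_{i,n,l}$ with bounded coefficients, where $n=0$ if $i<m$. Both $\phi'_{i,n,l}$ and $\phi''_{i,n,l}$ have Fourier transforms of the form
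\[
2^{-(1+a)i/2}\,b_*(2^{-i}\xi_1)\,\tilde v(\xi_2/\xi_1)\,\beta(R\xi_2/\xi_1-l)\,e^{-2\pi\mathrm in2^{-i}\xi_1},
\]
with $b_*$ from a finite subset of $C_c^\infty(0,\infty)$. Let $e=(e_1,e_2)$ be the unit vector in the direction $(1,l/R)$, and let $p=(2^i,e,(n2^{-i},0))$. For $\xi=A_p^T\zeta$ we have
\[
2^{-i}\xi_1=e_1\zeta_1-R^{-1}e_2\zeta_2,\qquad R\xi_2/\xi_1-l=\frac{\zeta_2}{e_1\,2^{-i}\xi_1}.
\]
It follows that $\phi'_{i,n,l}$ and $\phi''_{i,n,l}$ are molecules of infinite order at $p$, uniformly. These parameters satisfy \eqref{separated}.

Now $V^*\phi^0_\eta$ is a combination of the $\phi'_{i,n,l}$, with coefficients bounded by a constant times $|\la\phi^0_\eta,\phi''_{i,n,l}\ra|$. By Lemma~\ref{adj}(iv), the coefficients whose parameters are not $t$-adjacent to $p_\eta$ have sum $O(t^{-N})$ for every $N$. By Lemma~\ref{adj}(ii) and a dyadic decomposition in $t$, the function $V^*\phi_\eta^0$ is a molecule of infinite order at $p_\eta$. This proves the claim.

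Next we estimate $(\Phi^1)^*h=(\Phi^0)^*(I-V)h$. We have
\begin{equation}\label{tele}
(I-V)h=\omega_{i_0}h_{i_0}+\sum_{i_0\le i\le j-2d}\omega_{i+d}(h_{i+d}-V_ih_i)+h_j .
\end{equation}
A function $f$ with spectrum in $|\xi|\lesssim2^i$ is a molecule of order $15$ and scale $1$ at the origin, with constant $\lesssim2^{Ci}\|\hat f\|_{C^{15}}$. By Lemma~\ref{adj}(iv) and \eqref{approx}, all terms of \eqref{tele} except $h_j$ together have $\Phi^0$-coefficients of $\ell^1$-norm $\lesssim2^{Ci_0}\omega_{i_0}$.

To treat $h_j$, put
\[
\varphi_n(x)=s^{(1+a)/2}\beta(s^ax_1-n)\,\kappa(sx_2),\qquad n\in\Z .
\]
These are orthogonal functions of norm $\|\kappa\|_2$. They are molecules of infinite order at $(s,(0,1),(ns^{-a},0))$. Since $L\ge1$, the sampling formula for $\beta$ applies to $u(\cdot/L)$ and gives
\begin{equation}\label{sample}
h_j=L^{-1/2}\sum_nu(n/L)\,\varphi_n .
\end{equation}
Hence $\|(\Phi^0)^*h_j\|_1\lesssim L^{1/2}$. Together with \eqref{cheap} and \eqref{psih}, this yields a constant $C_2$, independent of the block, such that
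\begin{equation}\label{cost}
\|\Psi^*h\|_1+\|(\Phi^1)^*h\|_1\le C_2L^{1/2}.
\end{equation}

Finally, we add a few elements with a large constant amplitude $\Theta$:
\[
\Phi=\Phi^1\cup\{\Theta\varphi_n:\ |n|\le L,\ \text{all blocks}\}.
\]
The added elements are orthogonal to each other and satisfy \eqref{separated}. So $\Phi$ is a frame of $\alpha$-molecules of infinite order.

\subsection{Proof of Theorem~\ref{sharp}}
We first show that $h$ lowers the functional $J$ belonging to $(\cP_j,\cC_j)$. The function $h$ is orthogonal to the added elements of all other blocks. For those of its own block, \eqref{sample} gives
\[
\la h,\varphi_n\ra=\|\kappa\|_2^2\,L^{-1/2}u(n/L)\asymp L^{-1/2}\qquad(|n|\le L),
\]
and these numbers are positive. For large $j$ we have $\hat F_j=1$ on the spectrum of $\varphi_n$. Therefore
\[
\la\cC_j,\varphi_n\ra=s^{(1-a)/2}\int w\big(s^{-a}(n+\tau)\big)\,\beta(\tau)\,\kappa\big(s\,g(s^{-a}(n+\tau))\big)\,d\tau .
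\]
Here $|s^{-a}n|\le2^{-m}\to0$. In the curved case we also have $s4^{-m}\to0$ and $s^{1-2a}\to0$, because $a>t_1>\frac12$. By dominated convergence, the real integral tends to $\int\beta=1$, uniformly in $|n|\le L$.

Let $y=y_0s^{(1-a)/2}L^{1/2}$, with a constant $y_0>0$ so small that
\[
0\le y\la h,\varphi_n\ra\le\la\cC_j,\varphi_n\ra\qquad(|n|\le L).
\]
The triangle inequality and \eqref{cost} give
\[
J(yh)-J(0)\le y\Big(C_2L^{1/2}-\Theta\sum_{|n|\le L}\la h,\varphi_n\ra\Big).
\]
The sum is $\gtrsim L^{1/2}$. So we can fix $\Theta$, independently of the block, such that the bracket is at most $-L^{1/2}$. Every minimizer $h^\star$ then satisfies
\begin{equation}\label{gain}
J(h^\star)-J(0)\le-y_0\,s^{(1+a)/2}2^{-m}.
\end{equation}
The right side tends to $-\infty$, since $t_1<a<1$.

It remains to show that such a gain requires a large $L^2$-norm. We use the clusters of Section~\ref{s5} with $\eps=c/40$. Apply Proposition~\ref{curves} at the level $\lfloor aj\rfloor\le m_1$, with $\sigma/2$ in place of $\sigma$. Since $(1-a)\sigma/2=4c$, it gives
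\[
\|\Phi^*h^\star\|_{\ell^1(\Lambda_{2,j})}\lesssim s^{-3c}\big(\|\Psi^*h^\star\|_1+s^{a/2}\|h^\star\|_2\big).
\]
Proposition~\ref{points} gives $\|\Psi^*h^\star\|_{\ell^1(\Lambda_{1,j})}=o(1)\|h^\star\|_*$. Both frames have infinite order, so $\delta=O(1)$ by Proposition~\ref{sparse}. For large $k$, inequality \eqref{basic} therefore yields
\[
J(h^\star)-J(0)\ge-Cs^{a/2-3c}\|h^\star\|_2-C .
\]
Comparing with \eqref{gain}, and using $m/j\to t_1<t_0+c$, we obtain
\[
\|h^\star\|_2\gtrsim s^{1/2+3c}2^{-m}\ge s^{1/2-t_0+c}
\]
for large $k$. This is the assertion in both cases.\qed

\section{Conclusions and future directions}\label{s7}

Separation by $\ell^1$-minimization does not need well-localized dual frames. The directional frame may be any frame of molecules of high order. The wavelet frame needs a dual with a definite amount of Sobolev regularity, and for curved singularities this amount vanishes exactly at parabolic scaling.

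Several questions remain open. We have not treated the endpoints $\sigma(\Psi)=\alpha/4$ and, for $\alpha>1$, $\sigma(\Psi)=(\alpha-1)/2$. The order $M$ given by our proof is large, and it would be useful to reach the modest orders used in computations. Our curves are smooth; curves that are only $C^2$ or rougher would require a local version of Proposition~\ref{abs}. In the curved case, Theorem~\ref{sharp} does not decide whether the error can be as large as $\|\cC_j\|_2$. Finally, the frames of Theorem~\ref{sharp} have generators that vary with the scale. We do not know whether separation can fail when both frames are generated by finitely many functions.

\end{document}
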